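\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\title{A short existence proof for higher-degree eigenvalue complementarity problems for tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Ling, He and Qi that the Tensor Higher-Degree Eigenvalue Complementarity Problem (THDEiCP) is solvable without symmetry assumptions. First, we parametrize the eigenvalue by the unit interval, so that the hypotheses become sign conditions at the two endpoints. An eigenpair is then read off from a Brouwer fixed point of one explicit map. The proof needs no lemma and no estimate, and it does not use the condition on diagonal entries in the original statement. Finally, we apply the same argument to other constant tensors, and show that Brouwer's theorem cannot be replaced by an essentially weaker tool.

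\medskip
\noindent\textbf{Keywords} Tensor $\cdot$ Eigenvalue complementarity problem $\cdot$ Pareto-eigenvalue $\cdot$ Strict copositivity $\cdot$ Fixed point
\end{abstract}

\section{Introduction}\label{Intro}

For matrices $A,B,C\in\R^{n\times n}$, the Quadratic Eigenvalue Complementarity Problem (QEiCP) on the nonnegative orthant asks for $\lambda\in\R$ and $x\in\R^n\setminus\{0\}$ with
\begin{equation}\label{QEiCP}
0\le x\perp(\lambda^2A+\lambda B+C)x\ge 0 .
\end{equation}
Such a pair need not exist, as the choice $A=C=I$, $B=0$ shows.

Two approaches to the solvability of \eqref{QEiCP} are well known. Seeger \cite{Seeger} assumed \emph{co-regularity} and \emph{co-hyperbolicity}. These make the roots of the scalar equation $x^\top(\lambda^2A+\lambda B+C)x=0$ real and continuous in $x$, so that $\lambda$ can be eliminated. Br\'as, Iusem and J\'udice \cite{BIJ} introduced an auxiliary vector instead, and reduced \eqref{QEiCP} to a problem of dimension $2n$ that is linear in $\lambda$. For tensor problems that are linear in $\lambda$, one can eliminate $\lambda$ by a Rayleigh quotient and apply the Ky Fan inequality, see \cite[Theorem 2.1]{LHQcone}.

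Throughout, $m\ge2$ and $n\ge1$ are integers, and $\T_{m,n}$ is the space of real tensors $\A=(a_{i_1\ldots i_m})$ of order $m$ and dimension $n$. No symmetry is assumed. For $x\in\R^n$, the vector $\A x^{m-1}$ and the number $\A x^m$ are given by
$$
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},
\qquad \A x^m=x^\top(\A x^{m-1}).
$$
Ling, He and Qi \cite{LHQ} extended \eqref{QEiCP} to triplets $\Q=(\A,\B,\Cc)\in\F_{m,n}:=(\T_{m,n})^3$. On the orthant, their Tensor Higher-Degree Eigenvalue Complementarity Problem (THDEiCP) reads
\begin{equation}\label{THD}
0\le x\perp(\lambda^m\A+\lambda\B+\Cc)x^{m-1}\ge0,\qquad x\ne0 .
\end{equation}
A solution $(\lambda,x)\in\R\times\R^n$ is called an \emph{$m$-degree Pareto-eigenpair} of $\Q$. Their main existence result \cite[Theorem 4.2]{LHQ} concerns $\Cc=-\I$, where $\I$ is the unit tensor. It states that \emph{$(\A,\B,-\I)$ has an $m$-degree Pareto-eigenpair whenever $\A$ is strictly copositive and}
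\begin{equation}\label{diag}
(a_{ii\ldots i}+1-m)(m-1)^{\frac1m-1}-b_{ii\ldots i}>0,\qquad i=1,\ldots,n .
\end{equation}

For $m\ge3$, the proof in \cite{LHQ} is the only earlier one known to us. It adds an auxiliary vector $y\in\R^n_+$ and builds a bifunction from a quotient of two forms in $(x,y)$. As $y$ is unbounded, it needs Fan's minimax inequality for noncompact sets \cite[Theorem 6]{Fan}, together with a compactness argument based on \eqref{diag}. It then shows that $y$ is proportional to $x$, recovers $\lambda$ as an $(m-1)$-th root of the quotient, and verifies orthogonality by a further computation.

In this paper, we neither eliminate $\lambda$ nor linearize in it. We keep it as an independent unknown, write $\lambda=t/(1-t)$, and clear denominators. At $t=0$ only $-\I$ survives, and at $t=1$ only $\A$ does. These two tensors have opposite signs on the simplex, which is all that a fixed point argument needs.

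The ingredients of this argument are classical. The substitution is the usual homogeneous form of a polynomial eigenvalue problem, see, e.g., \cite{DT}. We move $x$ by Nash's map \cite{Nash}, used as in the textbook proof that an excess demand function obeying Walras' law has an equilibrium. We move $t$ by the projection step familiar from complementarity theory \cite{Eaves}. A related positive-part map on the simplex describes the Pareto-eigenvectors of a single matrix in \cite[Proposition 3.1]{Adly}. Our contribution is to combine these devices for \eqref{THD}.

The paper has five sections. Section \ref{Basic} recalls one definition and the only theorem that we quote. Section \ref{Exist} contains the whole proof. Section \ref{Further}, which that proof does not need, treats other constant tensors $\Cc$ and explains why a fixed point theorem has to appear. Section \ref{Concl} concludes.

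\medskip
\noindent\textbf{Notation.} Inequalities between vectors are componentwise, $x\perp y$ means $x^\top y=0$, and $\|\cdot\|$ is the Euclidean norm. We write $e=(1,\ldots,1)^\top$ and $\Delta=\{x\in\R^n\mid x\ge0,\ e^\top x=1\}$. The unit tensor $\I$ has diagonal entries $1$ and all other entries $0$, so that $\I x^m=\sum_i x_i^m$. The negative part of $w\in\R^n$ is the vector $w^-$ with components $\max\{-w_i,0\}$; it satisfies $w^\top w^-=-\|w^-\|^2$. The projection of $s\in\R$ onto $[0,1]$ is $\Pi(s)=\min\{1,\max\{0,s\}\}$.

\section{Some basic facts}\label{Basic}

We first recall the hypothesis on the leading tensor, a notion due to Qi \cite{Qi}.

\begin{definition}
A tensor $\A\in\T_{m,n}$ is \emph{strictly copositive} if $\A x^m>0$ for every nonzero $x\ge0$.
\end{definition}

Our tool is the fixed point theorem of Brouwer \cite{Brouwer}, in its standard form.

\begin{theorem}[Brouwer]\label{BrouwerTh}
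Every continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.
\end{theorem}

\section{Existence of solutions for THDEiCP}\label{Exist}

In this section, we prove \cite[Theorem 4.2]{LHQ}. Since we do not assume \eqref{diag}, the statement below also contains the existence theorem for symmetric tensors, \cite[Theorem 4.1]{LHQ}.

\begin{theorem}\label{Main}
Let $\Q=(\A,\B,-\I)\in\F_{m,n}$ with $\A$ strictly copositive. Then $\Q$ has an $m$-degree Pareto-eigenpair $(\lambda,x)$ with $\lambda>0$.
\end{theorem}

\begin{proof}
For $(t,x)\in[0,1]\times\Delta$, put
\begin{equation}\label{w}
w=w(t,x):=\bigl(t^m\A+t(1-t)^{m-1}\B-(1-t)^m\I\bigr)x^{m-1}.
\end{equation}
The map
\begin{equation}\label{Phi}
\Phi(t,x):=\left(\Pi(t-x^\top w),\ \frac{x+w^-}{1+e^\top w^-}\right)
\end{equation}
is continuous and sends $[0,1]\times\Delta$ into itself. By Theorem \ref{BrouwerTh}, it has a fixed point $(t,x)$.

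The first coordinate gives $t=\Pi(t-x^\top w)$. This fails at $t=0$, where $x^\top w=-\sum_i x_i^m<0$, and at $t=1$, where $x^\top w=\A x^m>0$. Hence $0<t<1$. The projection is therefore inactive, and $x^\top w=0$.

The second coordinate gives $w^-=(e^\top w^-)\,x$. Consequently,
$$
\|w^-\|^2=-w^\top w^-=-(e^\top w^-)\,x^\top w=0,
$$
that is, $w\ge0$.

Thus $0\le x\perp w\ge0$ and $x\neq0$. With $\lambda:=t/(1-t)>0$, we have $w=(1-t)^m(\lambda^m\A+\lambda\B-\I)x^{m-1}$, so $(\lambda,x)$ solves \eqref{THD}.
\end{proof}

In hindsight, \eqref{diag} is only a normalization. Replacing $(\A,\B)$ by $(r^m\A,r\B)$ with $r>0$ divides every eigenvalue by $r$, and the new pair satisfies \eqref{diag} for large $r$ because $a_{ii\ldots i}>0$. So the gain in Theorem \ref{Main} lies in its proof more than in its statement.

\section{Some further results on THDEiCP}\label{Further}

In this section, we first consider other constant tensors, a direction left for future work in \cite[Section 6]{LHQ}. The same map applies, with the deductions made in a different order.

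\begin{theorem}\label{General}
Let $\Q=(\A,\B,\Cc)\in\F_{m,n}$ with $\A$ strictly copositive. Suppose that no $x\in\Delta$ satisfies $\Cc x^{m-1}\ge0$. Then $\Q$ has an $m$-degree Pareto-eigenpair with $\lambda>0$. If $m$ is even, it also has one with $\lambda<0$.
\end{theorem}

\begin{proof}
Replace $-\I$ by $\Cc$ in \eqref{w}, and let $(t,x)$ be a fixed point of \eqref{Phi}. As before, $t<1$, so $t=\Pi(t-x^\top w)$ forces $x^\top w\ge0$. Then $\|w^-\|^2=-(e^\top w^-)\,x^\top w\le0$, and so $w\ge0$. This excludes $t=0$, because $w(0,x)=\Cc x^{m-1}$. Hence $0<t<1$ and $x^\top w=0$, and $(t/(1-t),x)$ solves \eqref{THD}. For even $m$, apply this result to $(\A,-\B,\Cc)$ and change the sign of the eigenvalue.
\end{proof}

Taking $m=2$, we recover the existence result of Br\'as, Iusem and J\'udice \cite{BIJ} without doubling the dimension.

\begin{corollary}
If $A$ is strictly copositive and no $x\in\Delta$ satisfies $Cx\ge0$, then \eqref{QEiCP} has a solution with $\lambda>0$ and a solution with $\lambda<0$.
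\end{corollary}

The case $\Cc=\I$ is not covered by Theorem \ref{General}. Here the answer depends on the parity of $m$.

\begin{theorem}\label{Plus}
Let $\Q=(\A,\B,\I)\in\F_{m,n}$ with $\A$ strictly copositive and $m$ odd. Then $\Q$ has an $m$-degree Pareto-eigenpair with $\lambda<0$.
\end{theorem}

\begin{proof}
Put $w:=\bigl(-t^m\A-t(1-t)^{m-1}\B+(1-t)^m\I\bigr)x^{m-1}$, and replace $\Pi(t-x^\top w)$ by $\Pi(t+x^\top w)$ in \eqref{Phi}. Now $x^\top w$ is positive at $t=0$ and negative at $t=1$, so a fixed point again satisfies $0<t<1$ and $x^\top w=0$. The second coordinate yields $w\ge0$ exactly as in Theorem \ref{Main}. Since $m$ is odd, $w=(1-t)^m(\lambda^m\A+\lambda\B+\I)x^{m-1}$ with $\lambda:=-t/(1-t)$.
\end{proof}

For even $m$, the triplet $(\I,0,\I)$ has no eigenpair, since orthogonality would require $(\lambda^m+1)\sum_i x_i^m=0$. This triplet satisfies the hypotheses of \cite[Theorem 4.3]{LHQ}, which asserts solvability for $\Cc=\I$ under a diagonal condition. That statement must therefore be restricted to odd $m$, and its matrix case \cite[Corollary 4.1]{LHQ} does not hold.

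We finally return to $\Cc=-\I$. For symmetric tensors, an eigenpair is obtained in \cite{LHQ} by maximization, and one might hope to avoid topology in general. The next proposition shows that any proof of the nonsymmetric theorem also proves Brouwer's theorem for the simplex. We adapt Uzawa's argument for economic equilibria \cite{Uzawa}.

\begin{proposition}\label{Converse}
The statement of \cite[Theorem 4.2]{LHQ}, together with the Weierstrass approximation theorem, implies that every continuous map $f:\Delta\to\Delta$ has a fixed point.
\end{proposition}

\begin{proof}
Given $\varepsilon>0$, choose a polynomial map $g$ with $\|g(x)-(x-f(x))\|\le\varepsilon$ on $\Delta$. Put $h(x):=g(x)-(x^\top g(x))e$, so that $x^\top h(x)=0$ on $\Delta$. Fix an odd $m\ge3$ larger than the degree of $h$. Multiplying each monomial of $h$ by a suitable power of $e^\top x$, we obtain $\B\in\T_{m,n}$ with $\B x^{m-1}=h(x)$ on $\Delta$. Take $\A=a\I$, with $a>0$ so large that \eqref{diag} holds.

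Let $(\lambda,x)$ be an eigenpair of $(\A,\B,-\I)$, scaled so that $x\in\Delta$. Orthogonality gives $a\lambda^m=1$. Hence $\lambda>0$, and \eqref{THD} yields $h(x)\ge0$. With $d:=x-f(x)$, it follows that
$$
0\le f(x)^\top h(x)=-d^\top g(x)\le-\|d\|^2+\varepsilon\|d\|,
$$
so $\|d\|\le\varepsilon$. As $\varepsilon$ is arbitrary, the minimum of $\|x-f(x)\|$ over the compact set $\Delta$ is zero.
\end{proof}

\section{Conclusions}\label{Concl}

We have derived the existence theorem of Ling, He and Qi, for all $m\ge2$ and all $n$, from one application of Brouwer's theorem to the map \eqref{Phi}. One coordinate of the fixed point equation gives orthogonality, and the other gives nonnegativity. The auxiliary vector, the quotient, the noncompact minimax inequality and the diagonal condition of the original proof all disappear. Unlike the approach by elimination of $\lambda$, the argument also needs no existence, uniqueness or continuity of the roots of a scalar equation.

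\begin{thebibliography}{99}

\bibitem{Adly} Adly, S.: The maximum number of Pareto eigenvalues of a real matrix of order four is 23. arXiv:2607.29580 (2026)

\bibitem{BIJ} Br\'as, C.P., Iusem, A.N., J\'udice, J.J.: On the quadratic eigenvalue complementarity problem. J. Global Optim. \textbf{66}, 153--171 (2016)

\bibitem{Brouwer} Brouwer, L.E.J.: \"Uber Abbildung von Mannigfaltigkeiten. Math. Ann. \textbf{71}, 97--115 (1912)

\bibitem{DT} Dedieu, J.-P., Tisseur, F.: Perturbation theory for homogeneous polynomial eigenvalue problems. Linear Algebra Appl. \textbf{358}, 71--94 (2003)

\bibitem{Eaves} Eaves, B.C.: On the basic theorem of complementarity. Math. Program. \textbf{1}, 68--75 (1971)

\bibitem{Fan} Fan, K.: Some properties of convex sets related to fixed point theorems. Math. Ann. \textbf{266}, 519--537 (1984)

\bibitem{LHQ} Ling, C., He, H., Qi, L.: Higher-degree eigenvalue complementarity problems for tensors. arXiv:1507.03412 (2015). Statements and numbering refer to this version.

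\bibitem{LHQcone} Ling, C., He, H., Qi, L.: On the cone eigenvalue complementarity problem for higher-order tensors. Comput. Optim. Appl. \textbf{63}, 143--168 (2016). Numbering as in arXiv:1501.02604.

\bibitem{Nash} Nash, J.: Non-cooperative games. Ann. of Math. \textbf{54}, 286--295 (1951)

\bibitem{Qi} Qi, L.: Symmetric nonnegative tensors and copositive tensors. Linear Algebra Appl. \textbf{439}, 228--238 (2013)

\bibitem{Seeger} Seeger, A.: Quadratic eigenvalue problems under conic constraints. SIAM J. Matrix Anal. Appl. \textbf{32}, 700--721 (2011)

\bibitem{Uzawa} Uzawa, H.: Walras' existence theorem and Brouwer's fixed-point theorem. Economic Studies Quarterly \textbf{13}, 59--62 (1962)

\end{thebibliography}

\end{document}
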